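# Synthetic Counterfactual Networks under Strategic Link Formation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to impute a counterfactual network from a fixed number of unaligned donors when links are formed strategically. In our dense-network game, the surplus of a link contains nonparametric latent homophily, individual sociability, and a payoff from common friends. There are no covariates, type distributions may differ across networks, and equilibrium selection is unrestricted. We assume that the target's preferences are a convex combination of the donors', and that its continuously distributed types occur in every donor.

For generic $C^\beta$ preferences and analytic shock distributions, the pre-treatment graphons identify the alignment. If the shock distribution is known, or two donors have positive weight, or a non-lattice condition holds, they also identify the weights and, up to location and scale, the shock distribution. The pre-treatment fit then separates transitivity from homophily exactly when the target's squared connection-profile distances differ from the weighted average of the donors'. In that case the target's counterfactual game is identified pair by pair. One donor can suffice.

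With a known shock distribution, type densities bounded above and below, and a sample version of the last condition, we estimate this game at a polynomial rate. The rate holds on an open dense set of preferences, at any strength of interaction. Under weak interaction it extends to the counterfactual link probabilities in root mean square.

## 1 Introduction

A policy that changes some links also changes the incentive to keep others. Banerjee et al. (2024) find that microfinance dissolved relationships even between households unlikely to borrow, and they explain this by spillovers in link formation. A counterfactual network is therefore an equilibrium object.

Hsiang (2026) proposes to impute counterfactual networks pair by pair, by aligning donors with the target through Gromov–Wasserstein transport and averaging their link probabilities. That analysis excludes strategic interaction. It also requires alignments that preserve mass, and networks that rank dissimilarities in the same order. With externalities, however, the probability that two given types link depends on who else lives in their village. Preferences may carry over from one village to another even though probabilities do not. This leads to our question:

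> *Can a few unaligned networks reveal the game being played, and with it the target's counterfactual equilibrium?*

In a large network $g$, the link probabilities of our game satisfy
$$P_g=\Lambda\big(u_g(\xi,\xi')+a+a'+\theta S_g\big).$$
Here $u_g$ describes preferences over latent types $\xi$, $a$ is sociability, $S_g$ is the density of common friends, and $\Lambda$ is the shock distribution. One graphon cannot separate homophily from transitivity, because any multiple of $S_g$ can be absorbed into an unrestricted $u_g$. Several graphons could do so if they were aligned by type. But aligning them seems to require that the externality be removed first.

The key idea is that equilibrium effects are simpler than preferences. The kernel $S_g$ is a Gram kernel, so low-rank kernels approximate it twice as fast, in the exponent, as they approximate a typical $u_g$. We show that this holds in every equilibrium. A counting argument then shows that no smooth function of such simple kernels can conceal a wrong alignment.

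We obtain three results, under the assumptions summarized in the abstract.

1. A single generic set of preferences works for all type distributions, sociabilities, interaction strengths and equilibria. On this set, every exact pre-treatment fit aligns individuals correctly. Under Assumption 2 it also recovers the weights and the shock distribution (Theorem 1).
2. The fit identifies $\theta$, up to the scale of the shocks, if and only if a relevance condition holds. It then identifies the counterfactual game (Theorem 2). Under weak interaction and continuity conditions, relevance holds for a generic composition of the target (Proposition 1).
3. With known $\Lambda$, an estimator recovers the counterfactual game at a polynomial rate, under complete or private information and any equilibrium selection (Theorem 3).

The results concern dense networks and continuous types. We place the convex hull restriction on preferences, whereas Hsiang places it on probabilities, so neither model contains the other. Our estimator solves a non-convex problem, and we do not claim that its rate is optimal.

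### Literature Review

The closest work is Hsiang (2026), from which we take the design and the aim of extending synthetic controls (Abadie et al., 2010) to unaligned networks. Wang et al. (2025) also transfer link probabilities through the transport problem of Mémoli (2011). Both assume conditionally independent, non-strategic links. Our relaxed marginal constraint follows Vincent-Cuaz et al. (2022).

In dyadic models without externalities, Graham (2017) treats sociability, Gao (2020) an unknown shock distribution, and Zeleneev (2026) nonparametric latent homophily. Leung (2015) and Mele (2017) study strategic formation with observed types. Pelican and Graham (2022) and Gao et al. (2026) allow externalities, additive fixed effects and arbitrary selection, with homophily on observables. Dano et al. (2026) allow unrestricted pair effects by following the same individuals over time, with lagged common friends in the payoff. We combine simultaneous externalities with nonparametric latent homophily, and identify $\theta$ from one cross-section of networks that share no individuals.

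Generic identification has a precedent in Ekeland et al. (2004). Our counting argument descends from the entropy approach to superpositions of smooth functions, due to Vitushkin and developed by Kolmogorov and Tikhomirov (1959). We combine it with random series, as in Fraysse and Jaffard (2006). The use of low complexity to control dense network models is familiar from Chatterjee and Dembo (2016).

Section 2 presents the model and the method. Section 3 formulates the population problem, and Section 4 establishes identification. Section 5 develops the large sample theory. All proofs are in the Appendix.

## 2 Synthetic Counterfactuals in Equilibrium

### 2.1 Setting

There are $G\ge2$ networks. Networks $g<G$ are donors, observed before ($w=0$) and after ($w=1$) treatment. The target $G$ is observed only at $w=0$. Network $g$ has $N_g$ individuals. Each has an unobserved, time-invariant type $\xi_{g,i}\in\Xi=[0,1]^d$ with law $\mu_g$, and a time-invariant sociability $a_{g,i}$. The direct surplus of a link is
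$$B^{(w)}_{g,i,j}=u^{(w)}_g(\xi_{g,i},\xi_{g,j})+a_{g,i}+a_{g,j}.$$
Suppressing $g$ and $w$, the symmetric adjacency matrix has zero diagonal and satisfies
$$A_{ij}=\mathbf 1\{\varepsilon_{ij}\le B_{ij}+\theta S_{ij}\}\quad(i\ne j),\qquad S=A^2/N_g. \tag{1}$$
The shocks are i.i.d. across unordered pairs with distribution function $\Lambda$. They are independent of types and sociabilities.

Equation (1) is pairwise stability with transfers under *complete information*. A solution exists almost surely, since one can maximize $\sum_{i<j}A_{ij}(B_{ij}-\varepsilon_{ij})$ plus $\theta/N_g$ times the number of triangles. The selected solution may depend arbitrarily on all shocks.

Let $\bar P$ be the mean of $A$ given types and sociabilities. We also allow *private information*, where $S$ in (1) is replaced by the rational expectation $\bar P^2/N_g$. Under either structure, $S$ denotes the observed matrix $A^2/N_g$.

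**Assumption 1 (Model).**

(i) $\Lambda$ is real-analytic on $\mathbb R$, $\Lambda'>0$, and $\ell:=\sup\Lambda'<\infty$.

(ii) Each $u_g^{(w)}$ is symmetric and $C^\beta$ for an integer $\beta\ge2$, and $|a_{g,i}|\le\bar a$.

(iii) For some $\delta$ in the simplex, $u_G^{(w)}=\sum_{g<G}\delta_gu_g^{(w)}$ for both $w$.

(iv) $\mu_G$ is absolutely continuous with respect to Lebesgue measure and to every $\mu_g$.

Write $\mathcal G=\{g:\delta_g>0\}$. We call the interaction *weak* if $2\ell|\theta|<1$. Omitted period superscripts refer to $w=0$.

### 2.2 Challenges and Conceptual Solutions

Suppose that individuals could be matched by type. By Assumption 1(iii), $B_G-\sum_g\delta_gB_g$ would then be *additive*, meaning of the form $(b\oplus b)_{ij}=b_i+b_j$. The non-additive part of $\Lambda^{-1}(P_G)-\sum_g\delta_g\Lambda^{-1}(P_g)$ would equal that of $\theta D$, where
$$D:=S_G-\sum_{g<G}\delta_gS_g.$$
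We therefore choose the alignment, the weights and $\theta$ jointly, so as to make the residual additive. The danger is that a wrong alignment may offset a wrong $\theta$. Sections 4 and 5 rule this out.

### 2.3 Algorithm of the Proposed Method

The algorithm takes $\Lambda$ as known. It uses bounds $\bar\theta,\bar V,\kappa$ and a threshold $\lambda_N$, all specified in Section 5.

Let $\mathcal P_\kappa$ be the set of laws $\pi$ of tuples $(i_1,\dots,i_G)$ under which $i_G$ is uniform and $\Pr(i_g=i)\le\kappa/N_g$. A matrix from any network becomes a kernel of two independent tuples. For a symmetric kernel $K$, put
$$\|K\|_{\pi,\circ}=\min_b\|K-b\oplus b\|_{L^2(\pi\otimes\pi)}.$$

**Step 0. Denoising.** In each observed $A_g^{(w)}$, delete the eigenvalues of modulus at most $2N_g\lambda_N$. Clip the entries to $[\Lambda(-\bar V),\Lambda(\bar V)]$ to obtain $\hat P_g^{(w)}$. Set $\hat B_g^{(w)}(\tilde\theta)=\Lambda^{-1}(\hat P_g^{(w)})-\tilde\theta S_g^{(w)}$.

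**Step 1. Joint fit.** Let $(\hat\theta,\hat\delta,\hat\pi)$ be a global minimizer of
$$\Big\|\hat B_G^{(0)}(\tilde\theta)-\sum_{g<G}\tilde\delta_g\hat B_g^{(0)}(\tilde\theta)\Big\|_{\pi,\circ} \tag{2}$$
over $|\tilde\theta|\le\bar\theta$, the simplex, and $\mathcal P_\kappa$.

**Step 2. Transfer of the change in surplus.** Evaluating at $\hat\theta$, set
$$\hat B_G^{(1)}=\hat B_G^{(0)}+\sum_{g<G}\hat\delta_g\,\mathbb E_{\hat\pi\otimes\hat\pi}\big[\hat B_g^{(1)}-\hat B_g^{(0)}\mid i_G,i_G'\big]. \tag{3}$$

**Step 3. Counterfactual equilibrium.** Let $\hat P_G^{(1)}$ be a symmetric solution of $P=\Lambda(\hat B_G^{(1)}+\hat\theta P^2/N_G)$. One exists by Brouwer's theorem.

## 3 Population Problem

### 3.1 Population Model

Population $g$ is a standard probability space $(\Omega_g,\nu_g)$. It carries a type map $\xi_g$ with law $\mu_g$ and a bounded sociability function, and these define $B_g^{(w)}$. An *equilibrium* is any symmetric kernel such that, almost everywhere,
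$$P_g=\Lambda(V_g),\qquad V_g=B_g+\theta S_g,\qquad S_g(\omega,\omega')=\int P_g(\omega,z)P_g(\omega',z)\,d\nu_g(z). \tag{4}$$
Individuals with the same type and sociability may behave differently. The population information consists of the observed equilibria, with each donor's two periods given on the same space. The labels in $\Omega_g$ carry no information.

A *matching* is a law $\pi$ on $\prod_g\Omega_g$ whose target marginal is $\nu_G$ and whose other marginals are absolutely continuous with respect to the $\nu_g$. It is *correct* if $\xi_g(\omega_g)=\xi_G(\omega_G)$ almost surely for all $g\in\mathcal G$.

**Definition 1 (Fit).** Take $\tilde\Lambda$ satisfying Assumption 1(i), $\tilde\theta\in\mathbb R$, simplex weights $\tilde\delta$, and a matching $\pi$. Put $\tilde B_g^{(w)}=\tilde\Lambda^{-1}(P_g^{(w)})-\tilde\theta S_g^{(w)}$. These objects form a *fit* if $\tilde B_G-\sum_g\tilde\delta_g\tilde B_g$ is additive $\pi\otimes\pi$-almost everywhere.

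The true model gives a fit: draw a target individual, and then an individual from each donor conditionally on having the same type. So does every rival model of the same form that satisfies the convex hull and overlap restrictions and generates the same graphons. The rival may have any standard Borel type space and merely measurable preferences.

### 3.2 Genericity and Assumptions

Let $\mathcal U$ be the Banach space of $(G-1)$-tuples of symmetric $C^\beta$ functions on $\Xi^2$. A subset is *residual* if it contains a countable intersection of open dense sets. It is *prevalent* if its complement lies in a Borel set all of whose translates are null for one compactly supported probability measure. Prevalence extends "almost every" to function spaces. Prevalent sets are dense, and countable intersections of them are prevalent (Hunt et al., 1992).

**Assumption 2 (Information on the shocks).** At least one of the following holds.

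(a) $\Lambda$ is known, and only fits with $\tilde\Lambda=\Lambda$ are considered.

(b) At least two weights are positive.

(c) $\mathcal G=\{g\}$, and under no correct matching is $V_G-V_g$ concentrated on a set $v+p\mathbb Z$ with $p\ge0$.

**Assumption 3 (Relevance).** Under no correct matching is $D$ additive.

*Remark 1 (Relevance and internal geometry).* Hsiang (2026) aligns networks by the distances $d_g(\omega,\omega')=\|P_g(\omega,\cdot)-P_g(\omega',\cdot)\|_{L^2(\nu_g)}$. The kernel $D$ is additive if and only if
$$d_G^2=\sum_{g<G}\delta_gd_g^2\quad\text{almost everywhere}.$$
Indeed, each $d_g^2+2S_g$ is additive, so $D$ is additive if and only if the difference of the two sides is some $b\oplus b$. Partition the tuples into countably many sets of diameter at most $\eta$ in every $d_g$. On each set $|b\oplus b|\le\eta^2$, and letting $\eta\to0$ gives $b=0$. Thus the geometric discrepancy left after a correct alignment is what identifies $\theta$.

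## 4 Identification in the Population Problem

**Theorem 1 (Alignment, weights and shock distribution).** *There is a residual and prevalent set $\mathcal R\subset\mathcal U$, depending only on $(d,\beta,G)$, with the following property. Let Assumption 1 hold with $(u_g^{(0)})_{g<G}\in\mathcal R$, and let the networks be in any equilibria. Then, for every fit:*

*(i) The matching $\pi$ is correct.*

*(ii) Under Assumption 2, $\tilde\delta=\delta$ and $\tilde\Lambda^{-1}=s\Lambda^{-1}+s_0$ for some $s>0$ and $s_0\in\mathbb R$. Moreover, $(s\theta-\tilde\theta)D$ is additive.*

The constants $s$ and $s_0$ are the usual scale and location of a binary choice model.

**Theorem 2 (Identification of the counterfactual game).** *Let Assumptions 1 and 2 hold with $(u_g^{(0)})_{g<G}\in\mathcal R$.*

*(i) If Assumption 3 holds, every fit has $\tilde\theta=s\theta$. Define $\tilde B_G^{(1)}$ from the fit as in (3). Then, for every kernel $S$,*
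$$\tilde\Lambda(\tilde B_G^{(1)}+\tilde\theta S)=\Lambda(B_G^{(1)}+\theta S)\quad\text{almost everywhere}.$$
*Hence the set of counterfactual equilibria of the target is identified. Under weak interaction it consists of one graphon.*

*(ii) If Assumption 3 fails, every $\tilde\theta\in\mathbb R$ belongs to a fit with $\tilde\Lambda=\Lambda$.*

The next result shows that differences in composition can supply relevance.

**Proposition 1 (Relevance for generic compositions).** *Let Assumption 1 hold with $(u_g^{(0)})_{g<G}\in\mathcal R$. Suppose that the interaction is weak, that sociability in each network is a continuous function of type, and that the donors have positive type densities. Then Assumption 3 holds for an open dense set of target densities, among the positive continuous densities with the uniform norm.*

If also $G=2$ and $\theta\ne0$, relevance makes $V_2-V_1$ continuous and non-constant, so Assumption 2(c) holds. Two networks with the same preferences then identify the game even when $\Lambda$ is unknown.

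*Remark 2 (Scope of genericity).* The set $\mathcal R$ constructed in the proof contains no infinitely differentiable preferences. For known $\Lambda$, the estimation result below holds on an open dense set, which therefore contains a dense set of polynomials.

## 5 Large Sample Theory

Let $G$ be fixed and $N=\min_gN_g\to\infty$. For a matrix, $\|\cdot\|$ is the root mean square of its entries. For a tuple of individuals, define the misalignment
$$e=\max_{g\in\mathcal G}|\xi_{g,i_g}-\xi_{G,i_G}|.$$

### 5.1 Assumptions

**Assumption 4 (Sampling).** Types are i.i.d. within each network, with densities on $\Xi$ bounded above and away from zero. The function $\Lambda$ is known, $\mu_G\le(\kappa/3)\mu_g$ for all $g$, $|\theta|\le\bar\theta$, and $|B^{(w)}_{g,i,j}|+\bar\theta\le\bar V$.

**Assumption 5 (Relevance in the sample).** For some $c_0>0$, with probability tending to one, $\|D\|_{\pi,\circ}\ge c_0$ for all $\pi\in\mathcal P_\kappa$ with $\mathbb E_\pi e\le c_0$.

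A sufficient condition is that $\|S_G-\sum_g\tilde\delta_gS_g\|_{\pi,\circ}\ge c_0$ for all $\tilde\delta$ and $\pi$. This involves only observed matrices. In the setting of Proposition 1, Assumptions 3 and 4 imply Assumption 5 (Appendix A.4).

Take $\lambda_N=N^{-1/4}\log N$. Under private information or weak interaction, one may instead take $\lambda_N=N^{-1/2}\log N$. Fix any $0<\gamma<2\beta/(2\beta+d)$.

### 5.2 The Denoising Channel

In a finite network, write $P=\Lambda(B+\theta S)$, including the diagonal. This matrix depends on the realized links, and under complete information the selection rule may react to every shock. Nevertheless, $A-P$ is small in operator norm.

**Proposition 2 (Denoising under any selection).** *Let Assumptions 1 and 4 hold, under either information structure.*

*(i) With probability tending to one, $\|A-P\|_{\rm op}\le N_g\lambda_N$ and $\|\hat P-P\|\le C\lambda_N^\gamma$ for every observed network.*

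*(ii) Under weak interaction, $P^*=\Lambda(B+\theta P^{*2}/N_g)$ has a unique solution. Moreover, $\max_{i\ne j}|\bar P_{ij}-P^*_{ij}|=O(\sqrt{\log N_g/N_g})$.*

### 5.3 The Misalignment Channel

Let $M(\tilde\theta,\tilde\delta,\pi)$ be criterion (2) with $P_g$ in place of $\hat P_g$.

**Proposition 3 (Linear growth of the criterion).** *Fix $\Lambda,\delta,(\mu_g),\bar a,\bar\theta,\kappa$ and $c_0$. There is an open, dense and prevalent set $\mathcal O\subset\mathcal U$ with the following property. If $(u_g^{(0)})_{g<G}\in\mathcal O$ and Assumptions 1, 4 and 5 hold, then for some $C$, with probability tending to one,*
$$|\tilde\theta-\theta|+|\tilde\delta-\delta|+\|e\|_{L^2(\pi)}\le C\,M(\tilde\theta,\tilde\delta,\pi) \tag{5}$$
*for all feasible $(\tilde\theta,\tilde\delta,\pi)$.*

### 5.4 Main Result

**Theorem 3 (Rate of convergence).** *Let Assumptions 1, 4 and 5 hold with $(u_g^{(0)})_{g<G}\in\mathcal O$. Put $r_N=\lambda_N^\gamma+(\log N/N)^{1/d}$. Under either information structure and any equilibrium selection,*
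$$|\hat\theta-\theta|+|\hat\delta-\delta|+\|\hat B_G^{(1)}-B_G^{(1)}\|=O_p(r_N).$$
*If the interaction is weak, then also $\|\hat P_G^{(1)}-\bar P_G^{(1)}\|=O_p(r_N)$.*

The algorithm uses neither $d$ nor $\beta$. With the larger threshold, it does not need to know the information structure either.

# Appendix

## A Proofs

### A.1 Rigidity of Generic Preferences

Let $(\Omega_n,\pi_n)$ be a sequence of probability spaces, possibly constant. Let $\mathbb P_n$ be the law of two independent draws $\omega,\omega'$. A prime on a function denotes evaluation at $\omega'$, and we suppress $n$ on functions. A kernel has rank at most $k$ if it is a sum of $k$ products $f(\omega)\tilde f(\omega')$.

**Definition A.1 (Compressibility).** A sequence of kernels $L$ is *compressible* if there is $\alpha>\beta/d$ such that, for every large $k$, some kernels $R$ of rank at most $k$ satisfy $\mathbb P_n(|L-R|>k^{-\alpha})\to0$ as $n\to\infty$.

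Sequences of bounded rank are compressible. Compressibility is preserved by sums, and by multiplication by uniformly bounded functions of $\omega$. Write $Ju_g=(u_g,\nabla_1u_g,\nabla_2u_g)$.

**Lemma A.1 (Rigidity).** *There is a residual and prevalent $\mathcal R\subset\mathcal U$ such that every $u\in\mathcal R$ has the following property. Let $x,y_1,\dots,y_{G-1}:\Omega_n\to\Xi$ be measurable, with the law of $x$ converging weakly to an absolutely continuous law $\mu$. Let $L$ be a finite vector of compressible sequences, and put*
$$Z=\big((Ju_g(x,x'))_{g<G},\ (u_g(y_g,y_g'))_{g<G},\ L\big)\in\mathbb R^q.$$
*Let $F\in C^\infty(\mathbb R^q)$, and let $\partial_gF$ be its gradient in the block $Ju_g(x,x')$. Then, for every $g$, $c>0$ and $\eta_n\to0$,*
$$\mathbb P_n\big(|Z|\le1/c,\ |F(Z)|\le\eta_n,\ |\partial_gF(Z)|\ge c,\ |y_g-x|\ge c\big)\to0. \tag{6}$$
*The last inequality can be dropped if $F$ does not depend on $u_g(y_g,y_g')$.*

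*Proof.* The last claim follows from (6) by redefining $y_g$ to be at distance at least $1/2$ from $x$.

**A random perturbation.** At level $j\ge2$, partition $\Xi$ into dyadic cubes of side $h=2^{-j}$. The *core* of a cube $Q$ is the concentric cube of side $(1-1/j)h$. Choose a smooth $\chi_Q$ supported in the interior of $Q$, equal to one on the core, and with derivatives of order $r$ bounded by $O((j/h)^r)$. Let $c_Q$ be the centre of $Q$. A *cell* is an unordered pair of cubes, so every pair of points lies in one cell.

For each $g$ and each cell with $Q\ne Q'$, draw $\zeta$ independently and uniformly from $[-1,1]^{1+2d}$. Form
$$\tau_j\chi_Q(x)\chi_{Q'}(x')\big[\zeta_0+\zeta_1\cdot(x-c_Q)+\zeta_2\cdot(x'-c_{Q'})\big],\qquad\tau_j=j^{-2}(h/j)^\beta,$$
and add its transpose. Let $U_g$ be the sum over all cells and levels. Terms at one level have disjoint supports, so level $j$ has $C^\beta$ norm $O(j^{-2})$. Hence $U=(U_g)$ has a compactly supported law on $\mathcal U$.

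A coefficient $\zeta$ affects $U_g$ only on its own cell. If $x,x'$ lie in the cores of distinct cubes, then, given all other coefficients, $JU_g(x,x')$ is uniform on a parallelepiped of volume $(2\tau_j)^{1+2d}$ and diameter $O(\tau_j)$.

**Configurations.** Fix $g$, $q$, an integer $C$, and a rational $\sigma\in(0,1/4]$. Put
$$m=\lceil h^{-d+\sigma}\rceil,\qquad k=\lceil h^{-d+2\sigma}\rceil,\qquad\epsilon=h^{\beta+\sigma},\qquad r=1+2q(\beta+1).$$
Choose a grid of $h^{-O(1)}$ points such that each point of $\Xi$ can be rounded to it within $\epsilon$, keeping its cube and its membership of a core. Let $\mathcal F$ be the functions supported in $[-C,C]^q$ with $C^r$ norm at most $C$. This class contains an $\epsilon$-net in $C^1$ of log-cardinality $O(\epsilon^{-q/(r-1)})=O(m)$ (Kolmogorov and Tikhomirov, 1959).

A *configuration* at level $j$ consists of:

- grid points $x_i$ and $y_{1,i},\dots,y_{G-1,i}$ for $i\le m$;
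- for each component of $L$, an $m\times m$ array obtained by clipping a matrix of rank at most $k$ to $[-C,C]$ and rounding down to $\epsilon\mathbb Z$;
- a function $\hat F$ from the net;
- a set $I$ of at least $m^2/C$ pairs $(i,l)$.

For $(i,l)\in I$, we require that $x_i$ and $x_l$ lie in the cores of distinct cubes. We also require that the cells of these pairs be distinct, and that none of them contain $(y_{g,i},y_{g,l})$ for any $(i,l)\in I$.

Form $Z_{il}$ from $u$, these points and these arrays. We say that $u$ *realizes* the configuration if
$$|\hat F(Z_{il})|\le C\epsilon\quad\text{and}\quad|\partial_g\hat F(Z_{il})|\ge1/C\qquad\text{for all }(i,l)\in I. \tag{7}$$
The set $\mathcal B_j$ of those $u$ that realize some configuration is a finite union of closed sets.

**Counting.** Any $p\ge v$ quadratic polynomials in $v$ real variables have at most $(C'p/v)^v$ sign patterns, for an absolute constant $C'$ (Warren, 1968; Pollack and Roy, 1993). Each array is determined by the signs of $O(m^2/\epsilon)$ quadratics in $2mk$ variables. The arrays therefore contribute $O(mkj)=o(m^2)$ to the logarithm of the number of configurations. The points contribute $O(mj)$, and $I$ contributes at most $m^2$. In total there are $e^{O(m^2)}$ configurations.

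Fix a configuration and $u^0\in\mathcal U$. Condition on all coefficients of $U$ except those of $U_g$ at level $j$ in the cells of $(x_i,x_l)$, $(i,l)\in I$. For $u=u^0+U$, the vectors $Z_{il}$ are then independent, and only their block $Ju_g$ is random.

Suppose that $|\partial_g\hat F|\ge1/C$ somewhere on the parallelepiped of this block. For large $j$, a fixed directional derivative is then at least $1/(2C)$ throughout it. By Fubini's theorem, (7) holds at a given pair with probability $O(\epsilon/\tau_j)=O(j^{\beta+2}h^\sigma)$. Consequently,
$$\Pr(u^0+U\in\mathcal B_j)\le e^{O(m^2)}\big(O(j^{\beta+2}h^\sigma)\big)^{m^2/C}\to0.$$
Each set $\bigcap_{j\ge j_0}\mathcal B_j$ is thus closed, and all its translates are null. In particular, it has empty interior. Let $\mathcal R$ be the complement of the countable union of these sets over $(g,q,C,\sigma,j_0)$.

**From a violation to a configuration.** Suppose that the probability in (6) exceeds $p>0$ along a subsequence. Multiply $F$ by a cutoff that equals one near $\{|Z|\le1/c\}$. Choose $\sigma$ with $\alpha(d-2\sigma)\ge\beta+\sigma$ for every component of $L$, so that $k^{-\alpha}\le\epsilon$.

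Fix a large $j$, take $n$ much larger, and draw $\omega_1,\dots,\omega_m$ independently from $\pi_n$. Call $i<l$ *good* if:

1. $(\omega_i,\omega_l)$ lies in the event in (6);
2. each component of $L$ is within $\epsilon$ of its rank-$k$ approximant at this pair;
3. $x_i$ and $x_l$ lie in cores, and neither shares its cube with another sampled $x$;
4. $y_{g,i}$ is not in the cube of $x_l$.

Conditions 2–4 fail with probability tending to zero as $n\to\infty$ and then $j\to\infty$. For condition 3, the complement of the cores has Lebesgue measure at most $d/j$. The cubes with $\mu(Q)>h^{d-\sigma/2}$ have total Lebesgue measure at most $h^{\sigma/2}$. Both sets have small $\mu$-measure, and any other cube receives a further point with probability at most $2h^{\sigma/2}$ in the limit. For condition 4, $x_l$ is independent of $y_{g,i}$ and $\max_Q\mu(Q)\to0$. Hence a pair is good with probability at least $p/2$.

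For large $j$, the inequality $|y_{g,i}-x_i|\ge c$ also keeps $y_{g,i}$ out of the cube of $x_i$. For a good pair, the cells of $(x_i,x_l)$ and $(y_{g,i},y_{g,l})$ therefore differ. Colour all cells red or blue by fair coins. Let $I$ consist of the good pairs whose first cell is red and whose second is blue. Some realization has $|I|\ge\frac p8\binom m2$.

Now round the points, the approximants and $F$. Since $Ju$ is Lipschitz, each $Z_{il}$ with $(i,l)\in I$ moves by $O(\epsilon)$. We may take $\eta_n\le\epsilon$, so (7) holds with a $C$ that does not depend on $j$. Thus $u\in\mathcal B_j$ for all large $j$, and $u\notin\mathcal R$. ∎

### A.2 Compressibility of Common Friends

Under strong interaction, an individual's links need not be a function of type. The next lemma shows that the additional freedom is finite-dimensional and smooth.

**Lemma A.2 (Approximation of best responses).** *Fix $\Lambda$, $0<\alpha<\beta/d$ and $\bar C$. There is a $C$ with the following property. Let $T$ be an integral operator on a probability space, with a symmetric $[0,1]$-valued kernel. Let $B=u(\xi,\xi')+a+a'$, where $\|u\|_{C^\beta}$, $|a|$ and $|\theta|$ are at most $\bar C$. For every $k\ge1$ there is a subspace $H_k\subset L^2$ of dimension at most $k$ such that, for all $\omega$ and all $f$ with $\|f\|_2\le1$,*
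$$\operatorname{dist}(f,H_k)\le Ck^{-\alpha}+2\|f-\Lambda(B(\omega,\cdot)+\theta Tf)\|_2.$$

*Proof.* Let $\Pi$ project onto the orthonormal eigenfunctions $\phi_1,\dots,\phi_r$ of $T$ whose eigenvalues exceed $1/(2\ell\bar C)$ in modulus. The Hilbert–Schmidt norm of $T$ is at most one, so $r\le(2\ell\bar C)^2$. For $b\in L^\infty$, the map
$$f\mapsto\Lambda\big(b+\theta T(I-\Pi)f\big)$$
contracts $L^2$ by a factor of $1/2$. Call its fixed point $\Psi(b)$.

The operator $T$ maps $L^2$ to $L^\infty$ with norm at most one, and composition with $\Lambda$ is smooth on $L^\infty$. By the implicit function theorem, $\Psi:L^\infty\to L^2$ is smooth. On bounded sets, the bounds on its derivatives do not depend on $T$.

For $b=B(\omega,\cdot)+\theta T\Pi f$, the contraction property gives
$$\|f-\Psi(b)\|_2\le2\|f-\Lambda(B(\omega,\cdot)+\theta Tf)\|_2.$$
This $b$ has the form
$$b(x,v)=u(x,\xi(\cdot))+v_0+a(\cdot)+\theta\sum_{l\le r}v_lT\phi_l,$$
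with $x\in\Xi$ and $v$ in a fixed cube of $\mathbb R^{r+1}$.

Take an integer $p\ge\beta$. Partition the parameters into boxes of side $h$ in $x$ and $h^{\beta/p}$ in $v$. On each box, replace $u$ by its Taylor polynomial of degree $\beta-1$ in $x$, and $\Psi$ by its Taylor polynomial of degree $p-1$. The result is an $L^2$-valued polynomial in $(x,v)$ of bounded degree, with error $O(h^\beta)$. The coefficients from all boxes span a space of dimension $O(h^{-d-(r+1)\beta/p})$. Taking $p$ large proves the claim. ∎

**Lemma A.3 (Compressibility in every equilibrium).** *In the population, $S_g$ is compressible under any matching. Along finite networks with uniformly bounded $\|u\|_{C^\beta}$, $|a|$ and $|\theta|$, and with $\|A-P\|_{\rm op}/N_g\to0$, it is compressible under any sequence in $\mathcal P_\kappa$.*

*Proof.* Take $\alpha\in(\beta/2d,\beta/d)$. In the population, apply Lemma A.2 with kernel $P_g$ and $f=P_g(\omega,\cdot)$. By (4), the residual vanishes for almost every $\omega$. Projecting both rows onto $H_k$ therefore changes their inner product $S_g$ by at most $C^2k^{-2\alpha}$, and $2\alpha>\beta/d$. Null sets remain null under a matching.

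In a finite network, put $E=A-P$ and $\lambda=\|E\|_{\rm op}/N_g$. Apply Lemma A.2 with $T=A/N_g$ to the rows of $P$. Since $S_{i\cdot}=TA_{i\cdot}$, the residuals have root mean square at most $\ell|\theta|\,\|AE/N_g\|\le\ell|\theta|\lambda$. Thus
$$\operatorname{dist}(P_{i\cdot},H_k)\le Ck^{-\alpha}+\rho_i,\qquad N_g^{-1}\textstyle\sum_i\rho_i^2\le C\lambda^2. \tag{8}$$
Also, $\|S-P^2/N_g\|=\|(AE+EP)/N_g\|\le2\lambda$. Passing from the uniform law on pairs to $\pi\otimes\pi$ multiplies probabilities by at most $\kappa^2$. Hence $S$ is within $C^2k^{-2\alpha}+o_{\mathbb P_n}(1)$ of a kernel of rank at most $k$. ∎

### A.3 Proofs of the Results of Section 4

**Proof of Theorem 1.** Take $\mathcal R$ from Lemma A.1, and use the constant sequence given by $\pi$. Put $x=\xi_G(\omega_G)$, $y_g=\xi_g(\omega_g)$ and $L_g=a_g\oplus a_g+\theta S_g$. The function $\varphi=\tilde\Lambda^{-1}\circ\Lambda$ is analytic, with $\varphi'>0$. The fit says that
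$$\varphi\Big(\sum_g\delta_gu_g(x,x')+L_G\Big)-\sum_g\tilde\delta_g\,\varphi\big(u_g(y_g,y_g')+L_g\big)-L_0=0, \tag{9}$$
where $L_0=\tilde\theta(S_G-\sum_g\tilde\delta_gS_g)+b\oplus b$. All arguments are bounded, and the kernels $L_0,\dots,L_G$ are compressible by Lemma A.3.

*Proof of statement (i).* Let $F$ be the left side of (9). For $g\in\mathcal G$, $|\partial_gF|=\delta_g\varphi'(V_G)$ is bounded away from zero. By (6), $y_g=x$ almost surely.

*Proof of statement (ii).* Substitute $y_g=x$ in (9) for all $g\in\mathcal G$. The last claim of Lemma A.1 now allows us to differentiate the identity with respect to $u_g(x,x')$, as though it were a free variable. This gives
$$\delta_g\varphi'(V_G)=\tilde\delta_g\varphi'(V_g)\quad\text{almost everywhere},\qquad g\in\mathcal G. \tag{10}$$
The lemma applies again to (10), so we may differentiate repeatedly. We show that $\varphi$ is affine in each case of Assumption 2.

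In case (a), $\varphi$ is the identity.

In case (b), differentiate (10) with respect to $u_{g'}$, where $g'\in\mathcal G$ and $g'\neq g$. This gives $\varphi^{(r)}(V_G)=0$ almost everywhere for all $r\ge2$. By analyticity, $\varphi$ is affine.

In case (c), we obtain $\varphi^{(r)}(V_G)=\tilde\delta_g\varphi^{(r)}(V_g)$ for all $r\ge1$. By analyticity, $\varphi'(t+v)=\tilde\delta_g\varphi'(t)$ for all $t$ and all $v$ in the support of $V_G-V_g$. Differences of support points are therefore periods of $\varphi'$. The periods form a closed subgroup of $\mathbb R$, and case (c) excludes every $p\mathbb Z$. Hence $\varphi'$ is constant.

Thus $\varphi(t)=st+s_0$. Equation (10) gives $\tilde\delta_g=\delta_g$ on $\mathcal G$, and the simplex constraint gives $\tilde\delta=\delta$. Then (9) says that $(s\theta-\tilde\theta)D$ is additive. ∎

**Proof of Theorem 2.** Under Assumption 3, Theorem 1 gives $\tilde\theta=s\theta$. Hence $\tilde B_g^{(w)}=sB_g^{(w)}+s_0$ for every observed network. Sociability cancels in $B_g^{(1)}-B_g^{(0)}$. Since $\pi$ is correct, Assumption 1(iii) yields $\tilde B_G^{(1)}=sB_G^{(1)}+s_0$. The identity in (i) follows from $\tilde\Lambda(st+s_0)=\Lambda(t)$. Under weak interaction, (4) is a contraction on $[0,1]$-valued kernels in the uniform norm, so it has exactly one solution.

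For (ii), take a correct matching under which $D$ is additive. With $\tilde\Lambda=\Lambda$ and $\tilde\delta=\delta$, the residual is $(\theta-\tilde\theta)D$ plus an additive kernel. It is therefore additive for every $\tilde\theta$. ∎

Below we use the tetrad difference
$$\square K=K(\omega^1,\omega^2)-K(\omega^1,\omega^4)-K(\omega^3,\omega^2)+K(\omega^3,\omega^4).$$
It vanishes on additive kernels. After $K$ is doubly centred, its four terms are orthogonal. Hence $\|\square K\|_{L^2(\pi^{\otimes4})}=2\|K\|_{\pi,\circ}$ for symmetric $K$.

**Proof of Proposition 1.** For any law $\mu$ on $\Xi$, the target's game has a unique equilibrium $P_\mu\in C(\Xi^2)$, with common-friend kernel $S_\mu$. The contraction property gives
$$\|P_\mu-P_{\mu'}\|_\infty\le C\sup_{x,x'}\Big|\int P_\mu(x,z)P_\mu(x',z)\,d(\mu-\mu')(z)\Big|.$$
The integrands are equicontinuous, so $\mu\mapsto S_\mu$ is weakly continuous. It is also analytic along line segments, by the analytic implicit function theorem.

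For a positive density, Assumption 3 fails exactly when $\square(S_\mu-\sum_g\delta_gS_g)$ vanishes on $\Xi^4$. This is a closed condition. Suppose that it holds on a nonempty open set of densities. It then holds for all of them by analyticity, and for a point mass by continuity.

At a point mass, $S_\mu$ has rank one. So, for a fixed $x_0$, the kernel
$$\sum_g\delta_g\big\langle P_g(x,\cdot)-P_g(x_0,\cdot),\,P_g(x',\cdot)-P_g(x_0,\cdot)\big\rangle_{L^2(\mu_g)}$$
has rank at most one. Its summands are positive semidefinite, so $P_g$ has rank at most two for $g\in\mathcal G$. The identity $\Lambda(u_g(x,x')+L_g)-P_g=0$ then contradicts Lemma A.1 on $(\Xi,\mu_g)$. ∎

### A.4 Proofs for the Large Sample Theory in Section 5

**Proof of Proposition 2.** Write $n=N_g$, and condition on types and sociabilities. We use the following bound (Vershynin, 2018, Corollary 4.4.8). A symmetric matrix with independent, centred entries in $[-1,1]$ has operator norm at most $C(\sqrt n+t)$ with probability at least $1-4e^{-t^2}$.

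*Bracketing.* Let $\epsilon\ge n^{-1/2}$. Suppose that, off the diagonal, $S$ is within $\epsilon$ of some $R$ in a deterministic family of symmetric matrices of log-cardinality $O(n^2\epsilon^2)$. Put
$$A^\pm_{ij}=\mathbf 1\{\varepsilon_{ij}\le B_{ij}+\theta R_{ij}\pm|\theta|\epsilon\}\qquad(i\neq j).$$
By (1), $0\le A-A^-\le A^+-A^-$ entrywise, so $\|A-A^-\|_{\rm op}\le\|A^+-A^-\|_{\rm op}$. Off the diagonal, $\mathbb EA^\pm$ is within $C\epsilon$ of $P$. A union bound over the family gives $\|A-P\|_{\rm op}\le Cn\epsilon$ with probability tending to one.

*Complete information.* The matrix $S$ is the Gram matrix of $n$ vectors of norm at most one. By Johnson and Lindenstrauss (1984), their inner products can be reproduced within $\epsilon/2$ in dimension $O(\epsilon^{-2}\log n)$. Take $\epsilon=n^{-1/4}\sqrt{\log n}$, and round the coordinates to multiples of $1/n$. This gives a family of log-cardinality $O(n^{3/2}\log n)=O(n^2\epsilon^2)$, as required.

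*Private information.* Put $\rho=\sqrt{\log n/n}$ and $R=\bar P^2/n$. The links are independent, so Hoeffding's inequality gives $|S_{ij}-R_{ij}|\le C\rho$ for all $i\ne j$ with probability $1-O(1/n)$. Since $A^-\le A\le A^+$ again holds, bracketing applies with $\epsilon=C\rho$.

*Weak interaction.* The matrix $P^*$ exists and is unique by contraction. Put $R=P^{*2}/n$ and $V^*=B+\theta R$. Under private information, contraction gives $\bar P_{ij}=P^*_{ij}+O(1/n)$ off the diagonal.

Under complete information, let $A^*_{ij}=\mathbf 1\{\varepsilon_{ij}\le V^*_{ij}\}$ for $i\ne j$. By Hoeffding's inequality and a grid in $t$, the following hold with probability $1-O(1/n)$:

- Off the diagonal, $A^{*2}/n$ is within $C\rho$ of $R$.
- For every row $i$ and every $t\in[0,|\theta|]$, the fraction of $l$ with $\varepsilon_{il}-V^*_{il}\in(0,t]$ is at most $\ell t+C\rho$. The same holds for $(-t,0]$.

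Let $\eta=\max_{i\ne j}|S_{ij}-R_{ij}|$. Relative to $A^*$, each row of $A$ gains at most $n(\ell|\theta|\eta+C\rho)$ links, and loses at most that many. Hence $\eta\le2\ell|\theta|\eta+C\rho$, so $\eta\le C\rho$. Bracketing applies with $\epsilon=C\rho$, and the inequalities $A^-\le A\le A^+$ prove statement (ii).

*Thresholding.* We follow the standard argument, as in Xu (2018). Write $\lambda=\lambda_N$. By (8), $P$ is within $\epsilon_k=C(k^{-\alpha}+\lambda)$ of a matrix of rank $k$ in the norm $\|\cdot\|$. Let $P'$ retain the first $k$ singular values of $P$ and all others exceeding $n\lambda$. Its rank is at most $k'=k+\epsilon_k^2/\lambda^2$.

By Weyl's inequality, the thresholded matrix $\hat A$ also has rank at most $k'$. Moreover, $\|\hat A-P'\|_{\rm op}\le4n\lambda$. Therefore
$$\|\hat A-P\|\le4\lambda\sqrt{2k'}+\epsilon_k\le C(\lambda\sqrt k+k^{-\alpha}).$$
Clipping cannot increase the error. Take $k\asymp\lambda^{-2/(2\alpha+1)}$ with $\alpha$ close to $\beta/d$. ∎

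**Assumption 5 in the setting of Proposition 1.** There, $P^*$ is the continuous equilibrium for the empirical type distribution, evaluated at the sampled types. The preceding proof and weak continuity give
$$\max_{i\ne j}|S_{g,i,j}-S_g(\xi_{g,i},\xi_{g,j})|=o_p(1).$$
Diagonal entries have $\pi\otimes\pi$-mass $O(1/N)$. By uniform continuity, the norm of $\square D$ is close to its population value whenever $\mathbb E_\pi e$ is small. That value is positive by Assumption 3. ∎

Call $u\in\mathcal U$ *separating* if, for some $c>0$ and all $x,y_g\in\Xi$,
$$\operatorname{Var}_{z\sim\mu_G}\Big(\sum_{g\in\mathcal G}\delta_g[u_g(y_g,z)-u_g(x,z)]\Big)\ge c\max_{g\in\mathcal G}|y_g-x|^2. \tag{11}$$

**Lemma A.4 (Separation).** *If $\mu_G$ has full support, the separating $u$ form an open and prevalent set.*

*Proof.* This is a dimension count, as in Sauer et al. (1991). Openness follows from the mean value theorem. By compactness, if (11) fails then one of the following is constant in $z$:

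- $\sum_{\mathcal G}\delta_g[u_g(y_g,z)-u_g(x,z)]$, with some $y_g\ne x$;
- $\sum_{\mathcal G}\delta_g\,v_g\cdot\nabla_1u_g(x,z)$, with some $v_g\ne0$.

Fix $q=Gd+4$ distinct points $z_l$. Perturb $u$ by symmetric polynomials of a fixed degree, large enough to prescribe values and gradients at any $2q$ distinct unordered off-diagonal pairs. Discard the at most two points $z_l$ that equal $x$ or the chosen $y_g$.

In either case, at least $q-2$ equations remain. They are linearly independent in the perturbation. They are $C^1$ in at most $Gd+1$ other unknowns, including the constant. Their solution set therefore has smaller dimension than the polynomial space, and its projection onto that space is null. ∎

**Proof of Proposition 3.** Fix a separating $u^\circ\in\mathcal R$. We claim that there are $C,\eta>0$ such that (5) holds for all finite networks satisfying the bounds $\bar a,\bar\theta$ and the following conditions:

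- $\|u-u^\circ\|_{C^\beta}<\eta$, and $\|A_g-P_g\|_{\rm op}\le\eta N_g$ for all $g$;
- the target's empirical type law is within $\eta$ of $\mu_G$ in the bounded-Lipschitz metric;
- the inequality of Assumption 5 holds.

Let $\mathcal O$ be the union of these balls over all such $u^\circ$. It is open, and it is prevalent and dense by Lemmas A.1 and A.4. The proposition then follows from Proposition 2.

Suppose that the claim fails. Then there is a sequence of examples with $\eta\to0$ and $M=o(\Delta)$, where
$$t=\theta-\tilde\theta,\qquad\Delta=|t|+|\tilde\delta-\delta|+\|e\|_2>0.$$
Note that $\Delta$ is bounded. Let $x$ and $y_g$ be the types in a tuple, and put $\tilde D=S_G-\sum_g\tilde\delta_gS_g$. This kernel is bounded, and it is compressible by Lemma A.3. For the optimal $b$, which is bounded, $M$ is the $L^2$ norm of
$$\begin{aligned}W={}&\sum_{g\in\mathcal G}(\delta_g-\tilde\delta_g)u_g(x,x')-\sum_{g\in\mathcal G}\tilde\delta_g\big[u_g(y_g,y_g')-u_g(x,x')\big]\\&-\sum_{g\notin\mathcal G}\tilde\delta_gu_g(y_g,y_g')+t\tilde D+b\oplus b.\end{aligned} \tag{12}$$
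In each use of Lemma A.1 below, $F$ is a fixed polynomial, and the varying coefficients are included in $L$ as rank-one kernels. These coefficients are bounded on the events considered. Replacing $u$ and its gradients by those of $u^\circ$ therefore changes $F$ by $o(1)$.

*Step 1: $e\to0$ in probability.* Regard $W$ as a function of the separate arguments $u_g(x,x')$ and $u_g(y_g,y_g')$. Then $|\partial_gF|=\delta_g$, and $W\to0$ in probability. Apply (6).

*Step 2: $e/\Delta\to0$ in probability.* Otherwise, $\mathbb P_n(e\ge p\Delta)\ge p$ along a subsequence, for some $p>0$. By symmetry, the event $H=\{e\ge p\Delta,\ e\ge e'\}$ has probability at least $p/2$.

Divide (12) by $\bar e=\max(e,p\Delta)$, so that $W/\bar e\to0$ in probability. On $H$, Taylor's theorem gives
$$\frac{u_g(y_g,y_g')-u_g(x,x')}{\bar e}=\frac{y_g-x}{\bar e}\cdot\nabla_1u_g(x,x')+\frac{y_g'-x'}{\bar e}\cdot\nabla_2u_g(x,x')+O(e).$$
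Let $F$ be $W/\bar e$ with these remainders removed. By Step 1, $F\mathbf 1_H\to0$ in probability.

Every coefficient of $u_g$ or of its gradients has rank one and is bounded on $H$. The term $(t/\bar e)\tilde D$ is bounded and compressible. The term $(b\oplus b)/\bar e$ has rank two, and it is bounded on $H\cap\{|W|\le\bar e\}$ because all the other terms are.

For $g\in\mathcal G$, $F$ does not involve $u_g(y_g,y'_g)$. On $H$, the index $g$ that attains $e$ satisfies
$$|\partial_gF|\ge\max\{|\delta_g-\tilde\delta_g|/\sqrt d,\ \tilde\delta_g\}\ge\delta_g/(2\sqrt d).$$
This contradicts Lemma A.1.

*Step 3: $|\tilde\delta-\delta|+|t|=o(\Delta)$.* Divide (12) by $\Delta$, and drop the second sum, which tends to zero in probability by Step 2. The remaining expression $F$ tends to zero in probability. As before, its arguments are bounded with probability tending to one. Since $|\partial_gF|=|\delta_g-\tilde\delta_g|/\Delta$ for $g\in\mathcal G$, Lemma A.1 shows that these ratios vanish. The simplex constraint gives $|\tilde\delta-\delta|=o(\Delta)$.

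It follows that $(tD+b\oplus b)/\Delta\to0$ in probability. Hence the bounded variable $(t/\Delta)\square D$ tends to zero in $L^2$. Since $\mathbb E_\pi e\to0$, relevance gives $t=o(\Delta)$.

*Step 4: the contradiction.* We now have $\|e\|_2/\Delta\to1$, and so $\Delta\to0$ by Step 1. The variables $e/\Delta$ are bounded in $L^2$ and tend to zero in probability, so $\|e\|_1=o(\Delta)$. By (12), the kernel
$$K=\sum_{g\in\mathcal G}\delta_g[u_g(y_g,y_g')-u_g(x,x')]$$
satisfies $\|K\|_{\pi,\circ}=o(\Delta)$.

Let $K_1$ be $\sum_{\mathcal G}\delta_g[u_g(y_g,x')-u_g(x,x')]$ minus its mean over $\omega'$. Mixed second differences of $u_g$ are $O(ee')$. Thus $K$ equals $K_1+K_1^\top$ plus an additive kernel, up to $O(\Delta^2)$ in $L^2$.

Since $|K_1|\le Ce$, the means of $K_1$ over $\omega$ are $O(\|e\|_1)$, and $\langle K_1,K_1^\top\rangle=O(\|e\|_1^2)$. Therefore
$$\|K\|_{\pi,\circ}^2=2\|K_1\|_2^2+o(\Delta^2).$$
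After division by $\max_g|y_g-x|$, the functions in (11) are uniformly bounded and Lipschitz in $z$. So (11) eventually holds, with constant $c/2$, for $u$ and the empirical law. This gives $\|K_1\|_2^2\ge(c/2)\|e\|_2^2$, which contradicts $\|K\|_{\pi,\circ}=o(\Delta)$. ∎

**Proof of Theorem 3.** Partition $\Xi$ into equal cubes of side $h\asymp(\log N/N)^{1/d}$, with a large implied constant. By Chernoff's bound, with probability tending to one, every cube has empirical mass between $1/2$ and $3/2$ times its expectation in every network.

Match each target individual to a uniformly chosen member of each donor in the same cube. By Assumption 4, the resulting law $\pi^*$ belongs to $\mathcal P_\kappa$. It satisfies $M(\theta,\delta,\pi^*)\le Ch$.

The function $\Lambda^{-1}$ is Lipschitz on the clipping interval. By Proposition 2 and the marginal constraints, criterion (2) is uniformly within $C\lambda_N^\gamma$ of $M$. Hence $M(\hat\theta,\hat\delta,\hat\pi)\le Cr_N$, and Proposition 3 gives
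$$|\hat\theta-\theta|+|\hat\delta-\delta|+\|e\|_{L^2(\hat\pi)}\le Cr_N.$$

Each observed $\hat B_g^{(w)}(\hat\theta)$ is then within $Cr_N$ of $B_g^{(w)}$. The difference $B_g^{(1)}-B_g^{(0)}$ is a bounded Lipschitz function of $(y_g,y_g')$. Replacing $\hat\delta$ by $\delta$ in (3), and then $y_g$ by $x$ for $g\in\mathcal G$, therefore costs $O(r_N)$. Conditional expectation does not increase the $L^2$ norm, so Assumption 1(iii) yields $\|\hat B_G^{(1)}-B_G^{(1)}\|\le Cr_N$.

Finally, let the interaction be weak, and let $P^*$ be the matrix of Proposition 2(ii) for $B_G^{(1)}$. Matrices with entries in $[0,1]$ satisfy $\|X^2-Y^2\|/N_G\le2\|X-Y\|$. Consequently,
$$(1-2\ell|\theta|)\,\|\hat P_G^{(1)}-P^*\|\le\ell\big(\|\hat B_G^{(1)}-B_G^{(1)}\|+|\hat\theta-\theta|\big).$$
Proposition 2(ii) gives $\|P^*-\bar P_G^{(1)}\|=O(\sqrt{\log N/N})=O(r_N)$, which completes the proof. ∎
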